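# A Short Proof of the Stability Theorem for 1-Bit Compressed Sensing under the Restricted Weak RSP

Claude

*Autonomous unpublished manuscript*

## Abstract

Lian, Zhou, Tang, and Sun proved an error bound for 1-bit compressed sensing with a quadratic constraint. They assume a nonzero sign vector, a stacked sensing matrix of full row rank, the restricted weak range space property, a small margin parameter, and, tacitly, that a minimizer exists. We give a short, self-contained proof under the same hypotheses. Fixing the residual of one minimizer reduces the problem to $l_1$-minimization over a translate of a fixed polyhedral cone. No polytope approximation of the ball and no dual linear program are then needed. The resulting bound is also stronger: the approximation error and four infeasibility terms disappear, and the constant is no larger than the original one and is independent of the noise level.

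## 1. Introduction

Compressed sensing (CS) seeks a sparse vector from a small number of linear measurements, most often by $l_1$-minimization [1, 2]. One condition that guarantees success is the range space property (RSP) [3]. In 1-bit CS [4, 5], only the signs of the measurements are recorded. Lian, Zhou, Tang, and Sun [6] combine such signs with noisy linear measurements in the model

$$
\min_z \|z\|_1\quad\text{s.t.}\quad \operatorname{sign}(Az)=y,\quad \|Bz-b\|_2\le\varepsilon. \tag{1}
$$

Here $A\in\mathbb R^{m\times n}$, $B\in\mathbb R^{l\times n}$, $b\in\mathbb R^l$, $y\in\{-1,0,1\}^m$, and $\varepsilon\ge0$. As in [6], we assume throughout that $y\ne0$ and that $C=(A^T,B^T)^T$ has full row rank. The rows of $A$ with $y_i=1,-1,0$ form the matrices $A_+,A_-,A_0$, respectively.

Their main result [6, Theorem 2] reads as follows. Suppose that $C^T$ has the restricted weak RSP of order $k$ with respect to $y$ (Definition 1), that (1) has a solution, and that $\alpha>0$ is sufficiently small. Fix $\varepsilon'>0$. Then for every $x\ne0$ some solution $x^*$ of (1) satisfies

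$$
\begin{aligned}
\left\|\frac{x}{\|x\|_2}-\frac{x^*}{\|x^*\|_2}\right\|_2
\le\tau(x)\Big(\varepsilon'+2\gamma\big\{&2\sigma_k(x)_1+V(x)\\
&+c\,(\|Bx-b\|_1+\|Ax-\alpha y\|_1+\varepsilon)\big\}\Big),
\end{aligned}\tag{2}
$$

where $c=\|(CC^T)^{-1}C\|_{\infty\to1}$,

$$
V(x)=(\|Bx-b\|_2-\varepsilon)^++\|(\alpha e-A_+x)^+\|_1+\|(\alpha e+A_-x)^+\|_1+\|A_0x\|_1,
$$

$$
\tau(x)=\begin{cases}2/\|x-x^*\|_2,&0\in[x,x^*],\\ 1/\operatorname{dist}(0,[x,x^*]),&0\notin[x,x^*].\end{cases}
$$

For feasible $x$, the term $V(x)$ is omitted. The number $\gamma$ is Robinson's constant of a linear system, displayed in Section 3, that involves a polytope chosen according to $\varepsilon'$. Solvability of (1) is left implicit in [6], but the conclusion requires it (Remark 1). We take the first value of $\tau$ from Step 4 of the proof in [6], so display (59) there is read without a square.

The proof in [6] follows the method of Zhao, Jiang, and Luo [7], as do the related results in [8, 9]. It replaces the ball by a polytope and controls the Hausdorff distance between the associated solution sets. It then forms the dual linear program, builds a dual point with seven blocks, and applies Hoffman's bound to the primal-dual system. A projection lemma for three convex sets leads back to (1).

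The purpose of this paper is to show that, of these tools, only Hoffman's bound is needed, and we include its short proof. Under the hypotheses of (2), we obtain

$$
\left\|\frac{x}{\|x\|_2}-\frac{x^*}{\|x^*\|_2}\right\|_2\le 2\kappa\,\tau(x)\big(\sigma_k(x)_1+c\rho(x)\big), \tag{3}
$$

where $\kappa$ depends only on $(A,B,y)$ and

$$
\rho(x)=\max\{\|Ax-\alpha y\|_\infty,\ \|Bx-b\|_\infty+\varepsilon\}.
$$

We then check that $\kappa\le\gamma$, so that (3) implies (2) with its original constants.

Several ingredients come from earlier work. The combination of the weak RSP with Hoffman's bound, including the estimate of $\eta^Tx$ in Step 1 below, is from [7, Theorem 3.2]. Fixing a linear image of a minimizer to obtain a polyhedron is familiar from Luo and Tseng [10]. Absorbing a measurement error into the signal is the idea behind the quotient property [11, 12]. Step 3 is the Euclidean Dunkl–Williams inequality [13]. Our contribution is the reduction of (1) to a single cone, together with the estimates that preserve the constant.

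We use the following notation. The vector of ones is $e$, and $[x,x^*]$ is the segment joining $x$ and $x^*$. The operations $|x|$ and $x^+=\max\{x,0\}$ act componentwise. We write $\|Q\|_{\infty\to1}=\max_{\|\xi\|_\infty\le1}\|Q\xi\|_1$, and $\sigma_k(x)_1$ is the $l_1$-distance from $x$ to the $k$-sparse vectors.

Robinson's constant $\sigma_{\infty,2}(M',M'')$ [14; 7, (9)] is the least number $\sigma$ with the following property. For every set $N$ of row indices of $M'$, whenever the system

$$
\lambda_N\le p_1,\qquad -\lambda\le p_2,\qquad (M')^T\lambda+(M'')^T\mu=d \tag{4}
$$

is solvable, it has a solution with $\|(\lambda,\mu)\|_\infty\le\sigma\|(p_1,p_2,d)\|_2$. This number is finite. Indeed, the solvable right-hand sides form a finitely generated cone. By Carathéodory's theorem, each is a nonnegative combination of one of finitely many linearly independent sets of generators, and for each such set the coefficients depend linearly on the right-hand side.

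## 2. Reformulation of (1) over a Cone

Following [5, 6], we impose a margin $\alpha>0$ on the signs:

$$
\min_z\|z\|_1\quad\text{s.t.}\quad A_+z\ge\alpha e,\quad A_-z\le-\alpha e,\quad A_0z=0,\quad\|Bz-b\|_2\le\varepsilon. \tag{5}
$$

Let $T^*$ and $T_\alpha^*$ be the solution sets of (1) and (5). The feasible set of (5) is closed, and it is nonempty because $C$ is surjective. Hence $T^*_\alpha\neq\emptyset$.

Every feasible point of (5) is feasible for (1). If $\tilde x\in T^*$ and $\alpha\le\min_{y_i\ne0}|(A\tilde x)_i|$, then $\tilde x$ is feasible for (5). The two optimal values then agree, and so

$$
T_\alpha^*\subseteq T^*. \tag{6}
$$

This inclusion is what [6] requires of a "sufficiently small" $\alpha$.

Now introduce the cone

$$
K=\{d:\ A_+d\ge0,\ A_-d\le0,\ A_0d=0,\ Bd=0\},
$$

which does not involve $b$, $\varepsilon$, or $\alpha$. For $u\in\mathbb R^n$, let $\theta(u)$ be the minimum of $\|\cdot\|_1$ on $u+K$, and let $T(u)$ be the nonempty compact set of minimizers. The next lemma removes the quadratic constraint.

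**Lemma 1.** *For every $\alpha>0$ and $x\in\mathbb R^n$, there is $u\in\mathbb R^n$ such that $T(u)\subseteq T_\alpha^*$ and $\|x-u\|_1\le c\rho(x)$.*

*Proof.* Fix $\bar x\in T_\alpha^*$ and put

$$
r=(Ax-\alpha y,\ Bx-B\bar x),\qquad u=x-C^T(CC^T)^{-1}r.
$$

Then $Au=\alpha y$ and $Bu=B\bar x$, so

$$
u+K=\{z:\ A_+z\ge\alpha e,\ A_-z\le-\alpha e,\ A_0z=0,\ Bz=B\bar x\}.
$$

This set lies in the feasible set of (5) and contains the minimizer $\bar x$. Hence $T(u)\subseteq T_\alpha^*$. Since $\|B\bar x-b\|_\infty\le\varepsilon$, we also have

$$
\|x-u\|_1=\max_{\|\xi\|_\infty\le1}r^T(CC^T)^{-1}C\xi\le c\|r\|_\infty\le c\rho(x).\qquad\square
$$

## 3. Stability Analysis

We first recall the hypothesis, with the multiplier signs used in [6, (51) and (64)].

**Definition 1** (restricted weak RSP [6]). The matrix $C^T$ has the *restricted weak RSP of order $k$ with respect to $y$* if, for all disjoint $S_1,S_2\subseteq\{1,\dots,n\}$ with $|S_1|+|S_2|\le k$, some vector $\eta=A^Th+B^Tg$ satisfies

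$$
y_ih_i\ge0\ \text{ for all } i,\qquad \|\eta\|_\infty\le1,\qquad \eta=1\text{ on }S_1,\qquad \eta=-1\text{ on }S_2.
$$

The sign condition on $h$ gives $\eta^Td=h^TAd\ge0$ for every $d\in K$.

The next lemma is classical, and we give the standard projection argument.

**Lemma 2** (Hoffman's bound [14, 15]). *If $\mathcal F=\{\zeta: M'\zeta\le p,\ M''\zeta=q\}$ is nonempty, then every $\zeta$ satisfies*

$$
\operatorname{dist}(\zeta,\mathcal F)\le\sigma_{\infty,2}(M',M'')\big(\|(M'\zeta-p)^+\|_1+\|M''\zeta-q\|_1\big).
$$

*Proof.* Let $\zeta^*$ be the Euclidean projection of $\zeta$ onto $\mathcal F$. Put $d=\zeta-\zeta^*$, and let $N$ index the inequalities that are strict at $\zeta^*$. The optimality condition for the projection says that (4) is solvable with $p_1=0$ and $p_2=0$. Choose a solution with $\|(\lambda,\mu)\|_\infty\le\sigma_{\infty,2}(M',M'')\|d\|_2$. Since $\lambda\ge0$ and $\lambda_N=0$,

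$$
\begin{aligned}
\|d\|_2^2&=\lambda^T(M'\zeta-p)+\mu^T(M''\zeta-q)\\
&\le\sigma_{\infty,2}(M',M'')\|d\|_2\big(\|(M'\zeta-p)^+\|_1+\|M''\zeta-q\|_1\big).\qquad\square
\end{aligned}
$$

Consider the linear system in $(z,t)$

$$
-t\le z\le t,\qquad z\in u+K,\qquad e^Tt=\theta(u).
$$

Its solutions are the pairs $(z,|z|)$ with $z\in T(u)$, and $u$ enters only through the right-hand side. Lemma 2, applied at the point $(u,|x|)$, therefore gives a constant $\kappa$ such that, for all $x,u\in\mathbb R^n$,

$$
\min_{z\in T(u)}\big\|(u-z,\ |x|-|z|)\big\|_2\le\kappa\Big(\|(|u|-|x|)^+\|_1+\big|\|x\|_1-\theta(u)\big|\Big). \tag{7}
$$

Let $\kappa$ be the least such constant. It depends only on $(A,B,y)$. Taking $u=0$ and $x=(1,0,\dots,0)^T$ shows that $\kappa\ge1$.

**Theorem 1.** *Let $y\neq0$, let $C$ have full row rank, and let $C^T$ have the restricted weak RSP of order $k$ with respect to $y$. For every $\varepsilon\ge0$, $\alpha>0$, and $x\in\mathbb R^n$, there is $x^*\in T_\alpha^*$ with*

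$$
\|x-x^*\|_2\le2\kappa\big(\sigma_k(x)_1+c\rho(x)\big). \tag{8}
$$

*If $x\ne0$, the same $x^*$ satisfies (3). If (1) is solvable and $\alpha$ is small enough for (6) to hold, then $x^*$ solves (1).*

*Proof.* Take $u$ from Lemma 1 and write $\delta=\|x-u\|_1\le c\rho(x)$. Let $x^*\in T(u)\subseteq T_\alpha^*$ attain the minimum in (7). The last assertion of the theorem is then immediate, and we prove the estimates in three steps.

*Step 1. The optimal value.* Among $k$ entries of $x$ of largest magnitude, let $S_1$ index the positive ones and $S_2$ the negative ones. The vector $\eta$ of Definition 1 then satisfies $\eta^Tx\ge\|x\|_1-2\sigma_k(x)_1$. Since $x^*-u\in K$,

$$
\|x\|_1+\delta\ \ge\ \|u\|_1\ \ge\ \theta(u)\ \ge\ \eta^Tx^*\ \ge\ \eta^Tu\ \ge\ \|x\|_1-2\sigma_k(x)_1-\delta.
$$

Thus

$$
\big|\|x\|_1-\theta(u)\big|\le2\sigma_k(x)_1+\delta. \tag{9}
$$

*Step 2. The distance.* Let $v_i$ be the point of the interval $[-|x_i|,|x_i|]$ nearest to $u_i$. It lies between $x_i$ and $u_i$, so

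$$
|u-v|=(|u|-|x|)^+,\qquad\|x-v\|_1+\|u-v\|_1=\delta. \tag{10}
$$

Moreover,

$$
|v_i-x_i^*|\le\max\big\{|u_i-x_i^*|,\ \big||x_i|-|x_i^*|\big|\big\}.
$$

This is clear if $v_i=u_i$. Otherwise we may assume by symmetry that $u_i>v_i=|x_i|$. The left side then equals the second entry of the maximum if $x_i^*\ge0$, and is smaller than the first if $x_i^*<0$.

Hence $\|v-x^*\|_2$ is at most the left side of (7). Using (9), (10), and $\kappa\ge1$, we get

$$
\|x-x^*\|_2\le\|x-v\|_1+\kappa\big(\|u-v\|_1+2\sigma_k(x)_1+\delta\big)\le2\kappa\big(\sigma_k(x)_1+\delta\big). \tag{11}
$$

This proves (8).

*Step 3. Normalization.* Let $x\ne0$, and put $a=\|x\|_2$ and $a^*=\|x^*\|_2$. We have $a^*>0$ because $y\ne0$. The two summands in

$$
x-x^*=\frac{a+a^*}{2}\left(\frac xa-\frac{x^*}{a^*}\right)+\frac{a-a^*}{2}\left(\frac xa+\frac{x^*}{a^*}\right)
$$

are orthogonal, so

$$
\left\|\frac xa-\frac{x^*}{a^*}\right\|_2\le\frac{2}{a+a^*}\|x-x^*\|_2.
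$$

If $0\in[x,x^*]$, then $a+a^*=\|x-x^*\|_2$. Otherwise, $a+a^*\ge2\operatorname{dist}(0,[x,x^*])>0$. In both cases $2/(a+a^*)\le\tau(x)$, and (3) follows from (8). $\square$

The stability proof is now complete. To recover (2) with its stated constant, it remains to compare $\kappa$ with $\gamma$.

In [6], the polytope is $P_0=\{\xi:M^T\xi\le e\}$, where the columns of $M$ include the coordinate vectors of $\mathbb R^l$ and their negatives. We use no other property of $P_0$. The constant is $\gamma=\sigma_{\infty,2}(M',M'')$, where $M'$ and $M''$ are the coefficient matrices of the inequalities and equations in [6, (51)]. With $h=(w_5,w_6,w_7)$, that system consists of the sign constraints

$$
t,s,w_1,w_2,w_3,w_4\ge0,\qquad y_ih_i\ge0\quad(y_i\ne0),
$$

and the rows below. The last column gives the right-hand sides that we use instead.

| Left side | Relation | Right side in [6] | New right side |
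|---|:-:|:-:|:-:|
| $\pm z-t$ | $\le$ | $0$ | $0$ |
| $s$ | $\le$ | $\varepsilon$ | $0$ |
| $-M^TBz-se$ | $\le$ | $-M^Tb$ | $-M^TBu$ |
| $-A_+z$ | $\le$ | $-\alpha e$ | $-A_+u$ |
| $A_-z$ | $\le$ | $-\alpha e$ | $A_-u$ |
| $A_0z$ | $=$ | $0$ | $A_0u$ |
| $w_1+w_2$ | $\le$ | $e$ | $0$ |
| $e^Tw_4-w_3$ | $\le$ | $0$ | $0$ |
| $w_1-w_2+A^Th+B^TMw_4$ | $=$ | $0$ | $0$ |
| $e^Tt+\varepsilon w_3-b^TMw_4-\alpha y^Th$ | $=$ | $0$ | $\theta(u)$ |

**Lemma 3.** *For every $b$, $\varepsilon\ge0$, $\alpha>0$, and $M$ as above, $\kappa\le\gamma$.*

*Proof.* Fix $x,u\in\mathbb R^n$ and use the new right-hand sides, which leaves $\gamma$ unchanged. Any solution has $s=0$ and $w_1=w_2=0$. The first fact gives $M^TB(z-u)\ge0$, so $Bz=Bu$ and hence $z\in u+K$. The second gives $h=0$ and $Mw_4=0$, because $C^T$ is injective. The last row now yields

$$
\theta(u)\le\|z\|_1\le e^Tt=\theta(u)-\varepsilon w_3\le\theta(u),
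$$

so $z\in T(u)$ and $t=|z|$. Conversely, every such pair becomes a solution when the other variables are set to zero, so the system is solvable.

Apply Lemma 2 at the point with $(z,t)=(u,|x|)$ and all other variables zero. Only the first and last rows can be violated, and the total violation is $\|(|u|-|x|)^+\|_1+\big|\|x\|_1-\theta(u)\big|$. Thus (7) holds with $\gamma$ in place of $\kappa$. $\square$

**Corollary 1** ([6, Theorem 2]). *Assume the hypotheses of Theorem 1, let (1) be solvable, and let $\alpha>0$ satisfy (6). For every $x\ne0$, some solution $x^*$ of (1) satisfies (2), even with $\varepsilon'$ and $V(x)$ deleted.*

*Proof.* Combine (3) with $\kappa\le\gamma$ and $\rho(x)\le\|Bx-b\|_1+\|Ax-\alpha y\|_1+\varepsilon$. $\square$

**Remark 1** (solvability). Take $A=(1,-1)$, $B=(1,1)$, and $y=1$. Then $C$ is invertible, and Definition 1 holds for $k=1$ with $\eta=\pm(1,1)^T$. For $b=0$, however, (1) has no solution, since every feasible $z$ is nonzero and $z/2$ is again feasible. So solvability does not follow from the other hypotheses. The estimates for the solutions of (5) do not need it.

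**Remark 2** (the noise-free case). Theorem 1 includes $\varepsilon=0$. For that case, Theorem 3 of [6] uses the Robinson constant of a smaller system, [6, (98)]. In it, the equation $Bz=b$ replaces the rows containing $s$, a free vector replaces $Mw_4$, and $w_3$ is absent. The proof of Lemma 3 applies with the new equation $Bz=Bu$. Thus, under (6), the bounds of that theorem follow from (3) whenever $Bx=b$.

For other $x$, a term in $Bx-b$ is unavoidable. In the example of Remark 1 with $b=-1$ and $\varepsilon=0$, all solutions are nonpositive, while $x=(\alpha,0)^T$ is 1-sparse and satisfies $Ax=\alpha y$.

**Remark 3** (a converse). Steps 1 and 2 apply to any $u$, so the restricted weak RSP gives

$$
\operatorname{dist}(x,T(u))\le2\kappa\big(\sigma_k(x)_1+\|x-u\|_1\big)\quad\text{for all }x,u.
$$

This estimate is in fact equivalent to the property, by the argument of [6, Theorem 1] and [7, Theorem 2.3]. Given $S_1,S_2$, let $x=u$ equal $1$ on $S_1$, $-1$ on $S_2$, and $0$ elsewhere. The estimate forces $x\in T(x)$. The optimality condition on $x+K$ then provides a subgradient $\eta=A^Th+B^Tg$ of $\|\cdot\|_1$ at $x$ with $y_ih_i\ge0$, as Definition 1 requires.

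## 4. Conclusions

Under the hypotheses of [6], including solvability of the model, the stability theorem follows by moving the signal to the apex of a translated cone that contains a minimizer and applying Hoffman's bound there. This gives the bound (3), which has no approximation error and whose constants $\kappa$ and $c$ are independent of $b$, $\varepsilon$, and $\alpha$. Like the original bound, it retains a term in $Ax-\alpha y$ and concerns a suitable minimizer rather than every minimizer. Since Lemma 1 uses the ball only through its closedness and the inequality $\|B\bar x-b\|_\infty\le\varepsilon$, Theorem 1 holds unchanged for the noise constraint $\|Bz-b\|_p\le\varepsilon$ with any $0<p\le\infty$.
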